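\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eff}{\mathrm{eff}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Sign Cocycle Stability \\ for Autoencoder Atlases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

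\begin{abstract}
We give a short proof of the stability theorem of Paluzo-Hidalgo and Ike, which states that the signs of the transition Jacobians of a sufficiently accurate autoencoder atlas form a \v{C}ech cocycle. Each encoder orients the tangent spaces over its chart. A two-term estimate shows that a transition Jacobian has positive determinant exactly when the two orientations involved agree, and the cocycle identity follows by cancellation. The argument recovers the global theorem and its per-triple refinement with their original constants. In the global case it needs only a weaker hypothesis, which is linear in the reconstruction errors and involves neither the dimension nor a lower bound on determinants. The same hypothesis identifies the class of the cocycle with the first Stiefel--Whitney class of the manifold.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Manifold learning seeks coordinates for data lying on a $d$-dimensional manifold $M \subset \R^N$. When $M$ is closed, one system of $d$ coordinates is never enough, and it is natural to train an encoder $E_i$ and a decoder $D_i$ on each set $U_i$ of an open cover. Paluzo-Hidalgo and Ike~\cite{PI} proposed to decide whether $M$ is orientable from such an \emph{autoencoder atlas}, using the signs $\omega_{ji} = \sign\det g_{ji}$, where $g_{ji}$ is the Jacobian of $E_j \circ D_i$. Trained decoders invert their encoders only approximately, so the matrices $g_{ji}$ need not form a cocycle. The main stability theorem of their paper \cite[Theorem~4.7]{PI} says that, under explicit error bounds, the signs do:
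\[
\omega_{ki} = \omega_{kj}\,\omega_{ji} \qquad \text{on } U_i \cap U_j \cap U_k.
\]

\subsection*{From triples to pairs}

The proof in~\cite{PI} compares $g_{ki}$ with $g_{kj}\,g_{ji}$. This requires following a point through two successive reconstructions, splitting vectors into tangential and normal parts, bounding the change in a determinant, and finally moving the base point of $g_{kj}$ back to $M$.

We work with two charts at a time. Let $A_i$ be the differential of $E_i$ restricted to $T_xM$. The maps $g_{ji}A_i$ and $A_j$ are the differentials along $M$ of $E_j \circ (D_i \circ E_i)$ and of $E_j$. They are close because $D_i \circ E_i$ is $C^1$-close to the identity along $M$, and so their determinants have the same sign. Thus
\[
\omega_{ji} = s_j\, s_i, \qquad s_i \coloneqq \sign\det A_i,
\]
in any basis of $T_xM$. No estimate on triple overlaps is needed.

\subsection*{Contributions}

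\begin{enumerate}
\item \textbf{A short proof of global stability} (Section~\ref{sec:global}). We prove \cite[Theorem~4.7]{PI} from the chain rule, the triangle inequality and the intermediate value theorem. Its numerical hypothesis is used only through the consequence
\[
(L_E L_D + 1)\,\eta + L_D L_E'\,\varepsilon < 1,
\]
where $\varepsilon$ and $\eta$ are the reconstruction errors in value and in derivative, and $L_E, L_E', L_D$ are regularity constants. The threshold $1$ cannot be raised.

\item \textbf{Per-triple stability from the same estimate} (Section~\ref{sec:local}). Exchanging the roles of the two matrices being compared gives the local theorem \cite[Theorem~4.12]{PI}.

\item \textbf{Identification of the class} (Section~\ref{sec:agreement}). The displayed inequality also implies that $\omega$ represents $w_1(TM)$. In~\cite{PI} this conclusion is drawn from a separate assumption, namely proximity to an exact atlas.
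\end{enumerate}

\subsection*{Related work}

\emph{Autoencoder atlases.}
Multi-chart autoencoders were studied by Schonsheck, Chen and Lai~\cite{SCL}. The setting used here and the statements of Theorems~\ref{thm:global} and~\ref{thm:local} are due to Paluzo-Hidalgo and Ike~\cite{PI}, whose proofs are the only earlier ones we know. They observe that $A_i$ is invertible when $\eta<1$ (Step~1a of their proof) and that exact encoders trivialise $TM$. Their experiments also monitor the residual $E_j \circ D_i \circ E_i - E_j$. What we add is to estimate the tangential derivative of this residual and to base the whole proof on it.

\emph{Approximate cocycles.}
Singer and Wu~\cite{SW} detect orientability from the determinants of matrices that align estimated tangent frames. Scoccola and Perea~\cite{SP} show that a sufficiently accurate $O(d)$-valued approximate cocycle is close to an exact one, and that nearby cocycles have the same first Stiefel--Whitney class. The idea of comparing signs with those of a nearby exact cocycle is therefore not new. Here the encoders supply such a cocycle, $A_jA_i^{-1}$, so no existence theorem is required. The comparison itself (Lemma~\ref{lem:sign}) is the linear case of the classical Rouch\'e argument of degree theory.

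\subsection*{Organisation}

Section~\ref{sec:background} fixes the topological conventions. Section~\ref{sec:stability} contains the definitions and all proofs, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

We write $\Z/2$ multiplicatively, as $\{\pm1\}$. Let $\mathcal{U} = \{U_i\}_{i \in I}$ be an open cover of a manifold $M$.

\begin{definition}[Cocycles and coboundaries]
A \emph{\v{C}ech $1$-cocycle} on $\mathcal{U}$ is a family of locally constant maps $\omega_{ji} \colon U_i \cap U_j \to \{\pm1\}$ with $\omega_{ki} = \omega_{kj}\,\omega_{ji}$ on every $U_i \cap U_j \cap U_k$. It is a \emph{coboundary} if $\omega_{ji} = \nu_j\nu_i$ for some locally constant maps $\nu_i \colon U_i \to \{\pm1\}$. Cocycles modulo coboundaries form the group $\check{H}^1(\mathcal{U};\Z/2)$. One obtains the same group by ordering $I$ and using only increasing pairs and triples.
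\end{definition}

The following standard description of $w_1$ is used only in Section~\ref{sec:agreement}.

\begin{theorem}[Transition functions and $w_1$; see {\cite[Chapter~II, \S1]{LM}}]\label{thm:w1}
Let $\xi$ be a real vector bundle on $M$, trivialised over $\mathcal{U}$ with continuous transition functions $h_{ji}$. The canonical map $\check{H}^1(\mathcal{U};\Z/2) \to H^1(M;\Z/2)$ sends the class of $\{\sign\det h_{ji}\}$ to $w_1(\xi)$.
\end{theorem}

\section{Stability of the sign cocycle}\label{sec:stability}

\paragraph{Notation.}
From now on $M \subset \R^N$ is a compact smooth submanifold of dimension $d \geq 1$, with reach $\tau(M)$. Vectors carry the Euclidean norm, and $\|\cdot\|_\op$ is the associated operator norm.

\subsection{Approximate autoencoder atlases}\label{sec:atlases}

\begin{definition}[Approximate atlas {\cite[Definition~4.1]{PI}}]\label{def:atlas}
An \emph{approximate autoencoder atlas} with pointwise error $\varepsilon \geq 0$ is a family $\mathcal{A} = \{(U_i, E_i, D_i)\}_{i \in I}$ such that:
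\begin{enumerate}
\item $\mathcal{U} = \{U_i\}$ is an open cover of $M$;
\item $E_i \colon O_i \to \R^d$ is $C^1$, where $O_i \subset \R^N$ is open and contains every point at distance at most $\varepsilon$ from $U_i$;
\item $D_i$ is a $C^1$ map from an open neighbourhood of $E_i(O_i)$ to $\R^N$;
\item $\Phi_i \coloneqq D_i \circ E_i$ satisfies $\|\Phi_i(x) - x\| \leq \varepsilon$ for all $x \in U_i$.
\end{enumerate}
The \emph{differential error} of chart $i$ is
\[
\eta_i \coloneqq \sup\bigl\{ \|d(\Phi_i)_x u - u\| : x \in U_i,\ u \in T_xM,\ \|u\| = 1 \bigr\},
\]
and $\mathcal{A}$ is \emph{$(\varepsilon,\eta)$-approximate} if $\eta_i \leq \eta$ for all $i$.
\end{definition}

In~\cite{PI} the sets $O_i$ must contain a wider neighbourhood of $U_i$, so every atlas considered there satisfies this definition.

\begin{definition}[Transition Jacobians and their signs]
For $x \in U_i \cap U_j$, put
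\begin{equation}\label{eq:g}
g_{ji}(x) \coloneqq d(E_j \circ D_i)_{E_i(x)} = d(E_j)_{\Phi_i(x)}\, d(D_i)_{E_i(x)},
\qquad \omega_{ji}(x) \coloneqq \sign\det g_{ji}(x).
\end{equation}
The \emph{non-degeneracy gap} $\delta(\mathcal{A})$ is the infimum of $|\det g_{ji}(x)|$ over all $i$, $j$ and $x \in U_i \cap U_j$.
\end{definition}

Since $g_{ji}$ is continuous, $\omega_{ji}$ is locally constant wherever $g_{ji}$ is invertible. We number the regularity conditions as in~\cite{PI}. The first four concern a chart $\ell$, and are required for all $p,q \in O_\ell$ and $z,z' \in E_\ell(O_\ell)$:
\begin{enumerate}[label=(\roman*)]
\item $\|d(E_\ell)_p\|_\op \leq L_E$;
\item $\|d(E_\ell)_p - d(E_\ell)_q\|_\op \leq L_E'\,\|p-q\|$;
\item $\|d(D_\ell)_z\|_\op \leq L_D$;
\item $\|d(D_\ell)_z - d(D_\ell)_{z'}\|_\op \leq L_D'\,\|z-z'\|$;
\item $\varepsilon < \tau(M)$.
\end{enumerate}
We abbreviate $L \coloneqq L_E L_D$. By~\eqref{eq:g}, condition (i) for $E_j$ and condition (iii) for $D_i$ give $\|g_{ji}(x)\|_\op \leq L$.

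\subsection{Global stability}\label{sec:global}

The argument takes place at a single point $x \in M$. Fix an orthonormal basis of $T_xM$, and for each chart containing $x$ regard
\[
A_i = A_i(x) \coloneqq d(E_i)_x|_{T_xM} \colon T_xM \to \R^d
\]
as a $d \times d$ matrix. Put $s_i \coloneqq \sign\det A_i$, and write $g_{ji}$ for $g_{ji}(x)$.

\begin{lemma}[Comparison of signs]\label{lem:sign}
Let $B, C$ be real $d \times d$ matrices with $\|Cu - Bu\| < \|Bu\|$ for every unit vector $u$. Then $\det B$ and $\det C$ are non-zero and have the same sign.
\end{lemma}

\begin{proof}
For $0 \leq t \leq 1$ the matrix $B + t(C-B)$ has trivial kernel, so its determinant is a continuous function of $t$ without zeros.
\end{proof}

\begin{lemma}[Two-chart estimate]\label{lem:pair}
Let $x \in U_i \cap U_j$. Assume \textup{(i)} and \textup{(ii)} for $E_j$, \textup{(iii)} for $D_i$, and $\eta_i \leq \eta$. Then every unit vector $u \in T_xM$ satisfies
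\begin{align}
L_D\,\|A_i u\| &\geq 1 - \eta, \label{eq:lower}\\
\|g_{ji}A_i u - A_j u\| &\leq L_E\,\eta + L_E'\,\varepsilon. \label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Put $y = \Phi_i(x)$ and $w = d(\Phi_i)_x u = d(D_i)_{E_i(x)} A_i u$. Then $\|y - x\| \leq \varepsilon$, so $y \in O_j$, and $\|w - u\| \leq \eta$. Hence $1 - \eta \leq \|w\| \leq L_D\|A_i u\|$, which is~\eqref{eq:lower}. By~\eqref{eq:g} we have $g_{ji}A_i u = d(E_j)_y\, w$, so
\[
g_{ji}A_i u - A_j u = d(E_j)_y\,(w - u) + \bigl(d(E_j)_y - d(E_j)_x\bigr)u .
\]
The two terms have norms at most $L_E\,\eta$ and $L_E'\,\varepsilon$.
\end{proof}

\begin{proposition}[Factorisation of the signs]\label{prop:factor}
Let $\mathcal{A}$ be an $(\varepsilon,\eta)$-approximate atlas whose charts satisfy \textup{(i)--(iii)}, and suppose that
\begin{equation}\label{eq:linear}
(L+1)\,\eta + L_D L_E'\,\varepsilon < 1 .
\end{equation}
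Then, at every $x \in U_i \cap U_j$, the matrices $A_i$, $A_j$ and $g_{ji}$ are invertible and $\omega_{ji}(x) = s_j s_i$. In particular, $\{\omega_{ji}\}$ is a \v{C}ech $1$-cocycle.
\end{proposition}

\begin{proof}
For a unit vector $u \in T_xM$, we use in turn \eqref{eq:upper}, \eqref{eq:linear}, and \eqref{eq:lower} for chart $j$:
\[
L_D\,\|g_{ji}A_i u - A_j u\| \;\leq\; L\,\eta + L_D L_E'\,\varepsilon \;<\; 1 - \eta \;\leq\; L_D\,\|A_j u\| .
\]
By Lemma~\ref{lem:sign}, $\det(g_{ji}A_i)$ and $\det A_j$ are non-zero and have the same sign. This gives the invertibility and $\omega_{ji}(x) = s_j s_i$. If $x$ also lies in $U_k$, then
\[
\omega_{kj}(x)\,\omega_{ji}(x) = s_k s_j\, s_j s_i = s_k s_i = \omega_{ki}(x). \qedhere
\]
\end{proof}

It remains to check that the hypothesis of~\cite{PI} implies~\eqref{eq:linear}. That hypothesis is expressed through the following quantities, defined for $\eta<1$:
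\begin{align}
\eta_\eff &\coloneqq \frac{(L+2)\,\eta}{1-\eta} + (L_D' L_E^2 + L_D L_E')\,\varepsilon, \label{eq:etaeff}\\
\Gamma &\coloneqq L\,\eta_\eff + (L+2)(1+\eta_\eff)\,L_D L_E'\,\varepsilon, \label{eq:Gamma}\\
K_{\det} &\coloneqq d\,C_g\,\varepsilon\,(L + C_g\,\varepsilon)^{d-1},
\qquad C_g \coloneqq L_E\,(L_E L_D' + L_E' L_D^2). \label{eq:Kdet}
\end{align}

\begin{theorem}[Global stability {\cite[Theorem~4.7]{PI}}]\label{thm:global}
Let $\mathcal{A}$ be an $(\varepsilon,\eta)$-approximate atlas satisfying \textup{(i)--(v)} for all charts, with $\delta \coloneqq \delta(\mathcal{A}) > 0$. Suppose that
\begin{equation}\label{eq:original}
\eta < 1 \qquad\text{and}\qquad \max\bigl(d\,\Gamma\,(L+\Gamma)^{d-1},\ K_{\det}\bigr) < \delta .
\end{equation}
Then $\omega_{ki}(x) = \omega_{kj}(x)\,\omega_{ji}(x)$ for all $x \in U_i \cap U_j \cap U_k$, and so the signs determine a class $[\omega] \in \check{H}^1(\mathcal{U};\Z/2)$.
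\end{theorem}

\begin{proof}
Since $\|g_{ji}\|_\op \leq L$, we have $0 < \delta \leq L^d$. Since $\Gamma \geq L\,\eta_\eff$, condition~\eqref{eq:original} gives
\[
\eta_\eff\,L^d \;\leq\; d\,\Gamma\,(L+\Gamma)^{d-1} \;<\; \delta \;\leq\; L^d .
\]
Thus $\eta_\eff < 1$. By~\eqref{eq:etaeff}, the left side of~\eqref{eq:linear} is at most $\eta_\eff$, so Proposition~\ref{prop:factor} applies.
\end{proof}

\begin{remark}[Hypotheses that are not needed]
The proof does not use condition (iv), condition (v), the bound on $K_{\det}$, or the compactness of $M$. In Proposition~\ref{prop:factor} the invertibility of the transition Jacobians is a conclusion, and no gap is assumed.
\end{remark}

\begin{example}[The threshold is sharp]\label{ex:sharp}
Let $M \subset \R^2$ be a smooth simple closed curve containing $[-1,1] \times \{0\}$. Fix $\lambda > 1$, take $c$ large, and put $\varepsilon = \lambda/c$. Use three copies of the chart
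\[
U = (-1,1) \times \{0\}, \qquad E(p_1,p_2) = p_1(1 - c\,p_2), \qquad D(z) = (z,\varepsilon).
\]
Complete the atlas with finitely many exact arc-length charts, independent of $c$, whose encoders are extended smoothly to $\R^2$, and let each $O_i$ be a large disc. For large $c$ we may take $\eta = 0$, $L_D = 1$ and $L_E' = c$, so the left side of~\eqref{eq:linear} equals $\lambda$. The transition map between any two of the three copies is $z \mapsto (1-\lambda)z$. All three signs are $-1$, and the cocycle identity fails. Hence the right side of~\eqref{eq:linear} cannot be replaced by a larger constant.
\end{example}

\subsection{Per-triple stability}\label{sec:local}

The local theorem assumes no bound on the decoder or the differential error of the third chart, so \eqref{eq:lower} is unavailable for that chart. We therefore apply Lemma~\ref{lem:sign} with the two matrices exchanged, and let the gap provide the lower bound.

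\begin{theorem}[Local stability {\cite[Theorem~4.12]{PI}}]\label{thm:local}
Let $\mathcal{A}$ be an approximate atlas with pointwise error $\varepsilon$, and let $(i,j,k)$ be an ordered triple with $U_i \cap U_j \cap U_k \neq \emptyset$. Assume \textup{(i)} and \textup{(ii)} for $E_j, E_k$, \textup{(iii)} and \textup{(iv)} for $D_i, D_j$, and \textup{(v)}, with constants that may depend on the triple. Put $\eta \coloneqq \max(\eta_i,\eta_j)$, and let $\delta$ be the least of the infima of $|\det g_{ji}|$, $|\det g_{ki}|$ and $|\det g_{kj}|$ on their respective overlaps. If $\delta>0$ and \eqref{eq:original} holds for these constants, then $\omega_{ki} = \omega_{kj}\,\omega_{ji}$ on $U_i \cap U_j \cap U_k$.
\end{theorem}

\begin{proof}
By~\eqref{eq:etaeff} we have $(1-\eta)\,\eta_\eff \geq \eta$, and hence $(1-\eta)(1+\eta_\eff) \geq 1$. So~\eqref{eq:Gamma} gives
\[
(1-\eta)\,\Gamma \geq L\,\eta + L_D L_E'\,\varepsilon .
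\]
Fix $x \in U_i \cap U_j \cap U_k$, and let $(a,b)$ be one of $(i,j)$, $(i,k)$, $(j,k)$. Since $a \in \{i,j\}$ and $b \in \{j,k\}$, Lemma~\ref{lem:pair} applies to this pair. The $d$ singular values of $g_{ba}$ are at most $L$ and have product at least $\delta$. Each is therefore at least $\delta/L^{d-1}$, which exceeds $\Gamma$ by~\eqref{eq:original}. For a unit vector $u \in T_xM$, estimates \eqref{eq:lower} and~\eqref{eq:upper} now give
\[
L_D\,\|g_{ba}A_a u\| \;>\; (1-\eta)\,\Gamma \;\geq\; L\,\eta + L_D L_E'\,\varepsilon \;\geq\; L_D\,\|A_b u - g_{ba}A_a u\| .
\]
By Lemma~\ref{lem:sign}, $s_a, s_b \in \{\pm1\}$ and $\omega_{ba}(x) = s_b s_a$. This holds for all three pairs, and the identity follows by cancellation as before.
\end{proof}

In particular, order $I$ and suppose that the signs $\{\omega_{ji}\}_{i<j}$ take values in $\{\pm1\}$, so that they form a \v{C}ech cochain. If every increasing triple with non-empty intersection satisfies the hypotheses of Theorem~\ref{thm:local}, this cochain is a cocycle. That is the final assertion of \cite[Theorem~4.12]{PI}.

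\subsection{Agreement with the first Stiefel--Whitney class}\label{sec:agreement}

The formula $\omega_{ji} = s_j s_i$ does not make $\omega$ a coboundary, because the $s_i$ depend on a basis of $T_xM$ chosen separately at each point. It does identify the class of $\omega$.

\begin{theorem}[The class of the sign cocycle]\label{thm:agreement}
Under the hypotheses of Proposition~\ref{prop:factor}, and in particular under those of Theorem~\ref{thm:global}, the cocycle $\omega$ represents $w_1(TM)$.
\end{theorem}

\begin{proof}
The isomorphisms $A_i(x) \colon T_xM \to \R^d$ depend continuously on $x \in U_i$, so they trivialise $TM$ over $U_i$. The transition functions are $A_jA_i^{-1}$, and $\sign\det(A_jA_i^{-1}) = s_j s_i = \omega_{ji}$. Apply Theorem~\ref{thm:w1}.
\end{proof}

\begin{corollary}[Orientability test]\label{cor:test}
Under the same hypotheses, $M$ is orientable if and only if $\omega$ is a coboundary on $\mathcal{U}$.
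\end{corollary}

\begin{proof}
Let $o_i$ be the orientation of $U_i$ pulled back from $\R^d$ by $A_i$, so that $o_j = \omega_{ji}\,o_i$ on overlaps. The orientations of $U_i$ are the $\nu_i o_i$ with $\nu_i \colon U_i \to \{\pm1\}$ locally constant. They glue to an orientation of $M$ exactly when $\omega_{ji} = \nu_j\nu_i$ on every overlap.
\end{proof}

\begin{remark}[Comparison with the original criterion]
The test in \cite[Corollary~4.19]{PI} also assumes a good cover and $C^1$-proximity to an exact atlas, in order to invoke \cite[Theorem~4.15]{PI}. Corollary~\ref{cor:test} shows that both assumptions can be dropped under the global stability hypotheses. We make no such claim under the per-triple hypotheses, which need not make $A_k$ invertible on all of $U_k$.
\end{remark}

\section{Conclusions and future work}\label{sec:conclusions}

The sign of a transition Jacobian records whether two encoders orient a tangent space in the same way. This follows from the two-chart estimate of Lemma~\ref{lem:pair}, and it accounts for both stability theorems and for the appearance of $w_1(TM)$. Like the original hypothesis, condition~\eqref{eq:linear} concerns suprema over whole chart domains. Certifying it from a finite sample, with estimated tangent spaces, is a natural next step.

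\end{document}
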